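\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{namedassumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sv}{\mathcal{S}_{\mathrm{v}}}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}

\title{Efficient Triple Differences with\\ Possibly Misspecified Working Models}
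\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Staggered Triple Differences (DDD) designs are overidentified. \citet{OVS} combine doubly robust estimators across comparison cohorts with the best constant weights, assuming a correct propensity score or outcome model in every comparison, and leave efficiency open. We derive the semiparametric efficiency bound and construct one estimator with three guarantees. It is consistent when all working models are wrong. It is root-$n$ normal when their condition holds for a single, unknown, comparison cohort. It attains the bound when their condition holds throughout, whichever model in each pair is correct. The conditional covariances may be singular, unbounded and nonsmooth. When only some cohorts are correctly modeled, the estimator attains the bound for those cohorts, and we show that no estimator can generically do better. We also replace strong overlap by a necessary and sufficient condition for identification.

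\vspace{2ex}
\noindent\textbf{JEL:} C14; C21; C23.\\
\textbf{Keywords:} Triple Differences; Semiparametric Efficiency; Double Robustness; Overlap; Staggered Adoption.
\end{abstract}

\section{Introduction}

Many policies reach a unit only if its group has adopted the policy and the unit is eligible for it. Triple Differences (DDD) designs use this structure to allow for trends specific to groups and trends specific to eligibility status \citep{Gruber,OM}. When groups adopt at different dates, the same average treatment effect can be recovered from many comparisons, and the researcher has to decide how to combine them.

\citet{OVS}, henceforth OVS, provide the reference treatment of this problem with covariates. Their Theorem 4.1 identifies the group-time effect $ATT(g,t)$ from any one not-yet-treated cohort under strong overlap. Their Theorem 4.2 shows that the resulting doubly robust estimators are asymptotically normal, provided that each comparison has a correct parametric model for either its propensity score or its outcome regression. It also shows that a GMM combination has the smallest variance among weighted averages of these estimators. OVS list the efficiency bound and efficient estimation as open problems.

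This article solves both problems. The efficient weights vary with the covariates and across periods. They also use cohorts that are treated between $g$ and $t$, and the pre-treatment outcomes of cohort $g$ itself. The variance of the GMM estimator can exceed the bound by an arbitrarily large factor.

The harder question is whether the bound can be reached under the either-or condition of OVS. The efficient weights depend on conditional covariance matrices that their assumptions leave unrestricted. Moreover, a doubly robust estimator usually has the efficient influence function only when both of its working models are correct. Our main result, Theorem \ref{thm:main}, overcomes both obstacles. We never estimate a conditional covariance matrix. Instead, we choose the weights by minimizing an estimated variance plus a covariate balance term. The efficiency bound is a lower bound for this criterion, and this forces the errors due to estimation to vanish even when the weights are unbounded or not unique.

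The same estimator is more robust than the GMM estimator. It needs one correctly modeled comparison cohort for root-$n$ inference, and none for consistency. In between, it attains the efficiency bound of the design formed by the correctly modeled cohorts, without knowing which they are. Theorem \ref{thm:converse} gives a converse. An unmodeled cohort can lower the information bound, but with atomless covariates any given estimator can realize that gain only on a meager set of distributions.

Finally, Theorems \ref{thm:id} and \ref{thm:bound} do without strong overlap. They give necessary and sufficient conditions for identification and for a finite bound. Our estimation results retain strong overlap and use slightly stronger moment and differentiability conditions than OVS. Like theirs, they concern a fixed distribution and its local alternatives.

\textbf{Related literature:} The closest work besides OVS is \citet{CSX}, who derive efficient influence functions for staggered Difference-in-Differences (DiD). The idea of covariate-specific generalized least squares weights over cohorts and periods is theirs, and Theorem \ref{thm:bound} is its DDD counterpart. Their weights invert a conditional covariance matrix, which must be estimated. \citet{DK} use inverse variance weights in DiD that are efficient in special cases, given $o_p(n^{-1/4})$ rates for all nuisance functions. For DDD, efficient influence functions are known in the just-identified two-period case (OVS, Lemma A.2; \citealp{AKG}). \citet{Hsieh} studies stacked regressions, which give up efficiency for transparency, and \citet{Liu} studies matching under simultaneous adoption. We know of no counterpart to Theorems \ref{thm:main} and \ref{thm:converse} for staggered DDD or DiD.

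Several of our tools have earlier sources. \citet{Robinson} used universally consistent regression to estimate optimal weights without smoothness. \citet{Guo} study doubly robust estimators that mix parametric and nonparametric fits. Choosing nuisance quantities to minimize an estimated variance goes back to \citet{RvdL} and \citet{CTD}, and our balance term resembles the estimating equations of \citet{VV}. We use consistent moment selection in the spirit of \citet{Andrews} and cross-fitting as in \citet{DML}. \citet{RB} and \citet{RR} showed that information bounds can be unattainable without smoothness, and our converse uses random-sign mixtures from that literature. In our setting root-$n$ estimation remains possible, and the question is the best constant.

\textbf{Organization of the paper:} Section \ref{sec:frame} sets out the framework. Section \ref{sec:impl} shows the size of the gains in two examples. Section \ref{sec:theory} states the formal results, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

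\section{Framework}\label{sec:frame}

Units are observed in periods $1,\dots,T$, with $T$ fixed. The cohort $S\in\cS\subseteq\{2,\dots,T\}\cup\{\infty\}$ is the period in which a unit's group enables treatment. We assume that $\infty\in\cS$ and that $g_1=\min\cS$ is finite. Eligibility is $Q\in\{0,1\}$, and $X$ is a Euclidean vector of covariates. The potential outcome in period $u$ under first treatment in period $g$ is $Y_u(g)$, and all potential outcomes are integrable. We observe $Y_u=Y_u(S)$ if $Q=1$ and $Y_u=Y_u(\infty)$ if $Q=0$.

\begin{namedassumption}{S}[Sampling]\label{S}
The data are $n$ independent copies of $W=(Y_1,\dots,Y_T,X,S,Q)\sim P$.
\end{namedassumption}

We call $C=(S,Q)$ the cell and assume that every cell has positive probability. Write
\[
I_c=1\{C=c\},\qquad p_c(X)=\E[I_c\mid X],\qquad D_g=I_{g,1},\qquad \pi_g=\E[D_g].
\]
Let $\cU=\{g_1,\dots,T\}$ and $\Delta=(Y_u-Y_{u-1})_{u\in\cU}$. Let $\mu_c(X)$ and $\Sigma_c(X)$ be the mean and covariance matrix of $\Delta$ given $X$ and $C=c$, set to zero where $p_c(X)=0$. Define
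\[
\varepsilon=\Delta-\mu_C(X),\qquad \delta_s=\mu_{s,1}-\mu_{s,0},\qquad \cO(x)=\{s\in\cS:p_{s,0}(x)p_{s,1}(x)>0\}.
\]
Thus $\cO(x)$ lists the cohorts that have both eligible and ineligible units at $x$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2(P)$ norm and $\E_n$ for the sample mean.

\subsection{Parameters of interest}

For $g\in\cS$ and $g\le t\le T$, the target is
\[
ATT(g,t)=\E[Y_t(g)-Y_t(\infty)\mid D_g=1].
\]
For $0\le e\le T-g_1$, the event-study parameter is
\[
ES(e)=\Pi_e^{-1}\sum_{g\le T-e}\pi_g\,ATT(g,g+e),\qquad \Pi_e=\sum_{g\le T-e}\pi_g .
\]
Let $\ell_{g,t}\in\mathbb R^{\cU}$ be the indicator vector of $\{g,\dots,t\}$, so that $\ell_{g,t}'\Delta=Y_t-Y_{g-1}$. When $(g,t)$ is fixed, we write $\ell=\ell_{g,t}$ and $\theta=ATT(g,t)$.

\subsection{Identification assumptions}

The next three assumptions are those of OVS. Let
\[
\delta^\infty_{s,u}(X)=\E[Y_u(\infty)-Y_{u-1}(\infty)\mid C=(s,1),X]-\E[Y_u(\infty)-Y_{u-1}(\infty)\mid C=(s,0),X].
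\]

\begin{namedassumption}{NA}[No Anticipation]\label{NA}
$\E[Y_u(g)-Y_u(\infty)\mid D_g=1,X]=0$ for all finite $g\in\cS$ and $u<g$.
\end{namedassumption}

\begin{namedassumption}{DDD-CPT}[Conditional Parallel Trends]\label{CPT}
For some versions of the conditional expectations, $\delta^\infty_{g,u}(X)=\delta^\infty_{s,u}(X)$ a.s.\ whenever $g,s\in\cS$ and $g\le u<s$.
\end{namedassumption}

\begin{namedassumption}{SO}[Strong Overlap]\label{SO}
$\underline p=\min_c\operatorname{ess\,inf}p_c(X)>0$.
\end{namedassumption}

The choice of versions matters only when Assumption \ref{SO} fails. For identification and for the efficiency bound, we replace that assumption by a weaker one, specific to $(g,t)$.

\begin{namedassumption}{LO}[Local Overlap]\label{LO}
Almost surely on $\{p_{g,1}(X)>0\}$, the set $\cO(X)$ contains $g$ and some cohort later than $t$.
\end{namedassumption}

The later cohort may change with $X$, so no single comparison cohort has to cover the treated units. We also use a moment condition, which reduces to $\E|\Delta|^2<\infty$ under strong overlap.

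\begin{namedassumption}{M}[Moments]\label{M}
$\E[|\mu_c(X)|^2+\operatorname{tr}\Sigma_c(X)]<\infty$ for every cell $c$.
\end{namedassumption}

\section{Implications for Empirical Practices}\label{sec:impl}

Two examples show where the gains come from. Both have $T=3$, $\cS=\{2,3,\infty\}$ and correct working models. We write $V_{\mathrm{gmm}}$ for the asymptotic variance of the GMM estimator of OVS and $V$ for the efficiency bound. The numbers are calculated from \eqref{eq:V} and Remark \ref{rem:gmm} below.

\subsection{DDD setups without covariates}

In the simulation design of Section 5.2 of OVS, every $\Sigma_c$ has diagonal entries $2.01$ and off-diagonal entry $-0.99$. The sum $1/p_{s,0}+1/p_{s,1}$ equals $35/3$, $25/3$ and $30$ for $s=2,3,\infty$. This gives the following variances.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $ATT(2,2)$ & $ATT(2,3)$ & $ATT(3,3)$\\
\midrule
$V_{\mathrm{gmm}}$ & 36.56 & 85.00 & 77.05\\
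$V$ & 36.56 & 72.85 & 58.36\\
$V_{\mathrm{gmm}}/V$ & 1.00 & 1.17 & 1.32\\
\bottomrule
\end{tabular}
\end{center}

At $n=5{,}000$, the first row reproduces the confidence interval lengths $0.335$, $0.511$ and $0.487$ that OVS report. Only one comparison cohort remains in period 3, so GMM has nothing to combine there. However, cohorts $3$ and $\infty$ have the same eligibility gap in period-2 trends. The sample discrepancy between these gaps is correlated with the estimation error in period 3, and subtracting a multiple of it improves precision.

\subsection{DDD setups with covariates}

Let $X$ be a fair coin and $p_{2,0}=p_{2,1}=1/4$. When $X=0$, each cell of cohort $3$ has probability $\alpha$ and each cell of cohort $\infty$ has probability $1/4-\alpha$. When $X=1$, the roles are reversed. Suppose that treatment effects are constant and that $Y_2-Y_1$ has conditional variance one. For $ATT(2,2)$,
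\[
V=16,\qquad V_{\mathrm{gmm}}=8+\frac{1}{2\alpha(1-4\alpha)} .
\]
The ratio diverges as $\alpha\downarrow0$, because constant weights use each cohort even where it has almost no units. At $\alpha=0$, neither comparison cohort identifies the effect alone. The effect is nevertheless identified, and the bound is still $16$.

\section{The econometrics of efficient DDD estimation}\label{sec:theory}

\subsection{Identification}

Lemma \ref{lem:obs} shows that the entire observable content of Assumptions \ref{NA} and \ref{CPT} is
\begin{equation}\label{eq:R}
\delta_{s,u}(X)=\delta_{s',u}(X)\quad\text{a.s., for all }u\in\cU\text{ and }s,s'\in\cO(X)\text{ with }s,s'>u .
\end{equation}
Let $\cP$ be the set of laws of $W$ that satisfy \eqref{eq:R} and Assumption \ref{M}.

\begin{theorem}\label{thm:id}
Let Assumptions \ref{NA}, \ref{CPT} and \ref{M} hold. If Assumption \ref{LO} holds, then for any measurable choice of $s(X)\in\cO(X)$ with $s(X)>t$,
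\begin{equation}\label{eq:id}
ATT(g,t)=\E[\tau(X)\mid D_g=1],\qquad \tau(X)=\ell'\big(\delta_g(X)-\delta_{s(X)}(X)\big).
\end{equation}
If Assumption \ref{LO} fails, the identified set for $ATT(g,t)$ is the whole real line.
\end{theorem}

\subsection{The efficiency bound}

For $s\in\cO(X)$, define
\[
R_s=\Big(\frac{I_{s,1}}{p_{s,1}(X)}-\frac{I_{s,0}}{p_{s,0}(X)}\Big)\varepsilon,\qquad
K_s(X)=\E[R_sR_s'\mid X]=\frac{\Sigma_{s,1}(X)}{p_{s,1}(X)}+\frac{\Sigma_{s,0}(X)}{p_{s,0}(X)},
\]
and set both to zero otherwise. An array $a=(a_s)_{s\in\cS}$ with $a_s\in\mathbb R^{\cU}$ is \emph{admissible} at $x$ if
\begin{equation}\label{eq:adm}
a_s=0\ \text{ for }s\notin\cO(x),\qquad \sum_sa_s=0,\qquad a_{s,u}=1\{s=g\}\,\ell_u\ \text{ for }u\ge s .
\end{equation}
By \eqref{eq:R}, every admissible array satisfies $\sum_sa_s'\delta_s(x)=\tau(x)$. Let $a^*(x)$ minimize $\sum_sa_s'K_s(x)a_s$ over admissible arrays, and let $v(x)$ be the minimum. Set $\tau$, $a^*$ and $v$ to zero where $p_{g,1}=0$. Define
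\begin{align}
\varphi^*&=\frac1{\pi_g}\Big[D_g\big(\tau(X)-\theta\big)+p_{g,1}(X)\sum_sa_s^*(X)'R_s\Big],\label{eq:eif}\\
V&=\E[\varphi^{*2}]=\frac1{\pi_g^2}\,\E\Big[p_{g,1}(X)\big(\tau(X)-\theta\big)^2+p_{g,1}(X)^2v(X)\Big].\label{eq:V}
\end{align}

A \emph{path} at $P$ is a family $dP_\eta=(1+\eta b_\eta)\,dP$ in $\cP$, defined for $\eta$ near zero, where the $b_\eta$ are uniformly bounded and converge a.s.\ to a score $b$. An estimator $\wh\theta$ is \emph{regular} at $P$ if $\sqrt n\{\wh\theta-\theta(P_{h/\sqrt n})\}$ has the same limit law under $P_{h/\sqrt n}$ for every path and every $h\in\mathbb R$.

\begin{theorem}[Efficiency Bound]\label{thm:bound}
Let Assumption \ref{S} hold, and let $P\in\cP$ satisfy Assumption \ref{LO}.
\begin{enumerate}
\item[(a)] If $V<\infty$, then $\varphi^*$ is the efficient influence function for $ATT(g,t)$, and the limit law of every regular estimator has variance at least $V$. If $V=\infty$, no regular estimator exists.
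\item[(b)] Suppose that the eigenvalues of $\Sigma_c(X)$ are bounded away from zero and infinity on $\{p_c(X)>0\}$. Let $\omega_s=p_{s,0}p_{s,1}/(p_{s,0}+p_{s,1})$, with $0/0=0$. Then $V<\infty$ if and only if
\[
\E\Big[\frac{p_{g,1}(X)^2}{p_{g,0}(X)}+\frac{p_{g,1}(X)^2}{\sum_{s>t}\omega_s(X)}\Big]<\infty .
\]
\item[(c)] Suppose that every $K_s(x)$ is positive definite. Let $J_s$ be the inverse of the block of $K_s(x)$ indexed by $\{u\in\cU:u<s\}$, padded with zeros. With $J=\sum_sJ_s$ and $\tilde\ell=\ell-J_gK_g\ell$,
\[
a_s^*(x)=1\{s=g\}\,\tilde\ell-J_sJ^{-1}\tilde\ell,\qquad v(x)=\tilde\ell'(K_g+J^{-1})\tilde\ell .
\]
Moreover, $a_s^*(x)\ne0$ for every $s>t$.
\end{enumerate}
\end{theorem}

Under strong overlap, let $\cS_0\subseteq\cS$ contain $g$ and a cohort later than $t$. We write $\varphi^*_{\cS_0}$ and $V(\cS_0)$ for \eqref{eq:eif} and \eqref{eq:V} when the arrays are also required to vanish outside $\cS_0$. Thus $V(\cS_0)$ is the bound based on the cohorts in $\cS_0$, and $V(\cS)=V$.

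\begin{remark}\label{rem:gmm}
When all working models are correct, the influence function in Theorem 4.2 of OVS is \eqref{eq:eif} with $a^*(X)$ replaced by a constant array. That array has $a_g=\ell$, $a_s=-w_s\ell$ for $s>t$, and zeros elsewhere, where the $w_s$ are the GMM weights. By orthogonality,
\[
V_{\mathrm{gmm}}-V=\pi_g^{-2}\,\E\Big[p_{g,1}^2\sum_s(a_s-a_s^*)'K_s(a_s-a_s^*)\Big].
\]
GMM is therefore efficient only if this one array is optimal at almost every covariate value.
\end{remark}

\subsection{Estimation and inference}

We now impose Assumption \ref{SO}. A \emph{component} is a triple $(g,t,c)$ with $g\le t$, where $c=(g,0)$ or $c$ is a cell of a cohort later than $t$. Its generalized propensity score, odds and outcome regression are
\[
\varpi_{g,c}=\frac{p_{g,1}}{p_{g,1}+p_c},\qquad r_{g,c}=\frac{p_{g,1}}{p_c},\qquad m_{g,t,c}=\ell_{g,t}'\mu_c .
\]
Both $\varpi_{g,c}$ and $m_{g,t,c}$ have the form $\E[A\mid X,\iota=1]$. For the first, $(A,\iota)=(D_g,D_g+I_c)$. For the second, $(A,\iota)=(Y_t-Y_{g-1},I_c)$. The researcher supplies parametric working models $f(x;\gamma)$ for these functions. A function may have one working model, finitely many, or none.

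\begin{namedassumption}{WM}[Working Models]\label{WM}
For some $\kappa>0$, $\E|\Delta|^{2+\kappa}<\infty$. Each working model has an estimator with $\wh\gamma-\gamma^*=O_p(n^{-1/2})$ for some pseudo-true value $\gamma^*$. On a ball around $\gamma^*$, the model is continuously differentiable in $\gamma$, twice if it is an outcome model. On that ball, the model and these derivatives are bounded by a function $F(X)$ with $\E[F(X)^{2+\kappa}]<\infty$.
\end{namedassumption}

Compared with OVS, we add the moments of order $2+\kappa$ and the second derivative, and we drop asymptotic linearity of $\wh\gamma$. For linear and logit models, one can take $F(X)$ proportional to $1+|X|$.

A working model is \emph{correct} if $f(X;\gamma^*)$ equals its target a.s. A component is \emph{valid} if $\varpi_{g,c}$ or $m_{g,t,c}$ has a correct working model. A cohort $s>t$ is \emph{valid for $(g,t)$} if the components $(g,t,(s,0))$ and $(g,t,(s,1))$ are valid. The correctly modeled cohorts are
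\[
\Sv=\{s\in\cS:\ s\text{ is valid for }(g_1,u)\text{ for every }u\in\cU\text{ with }u<s\}.
\]
This set always contains $g_1$. The either-or condition in Theorem 4.2 of OVS implies that every component is valid, and hence that $\Sv=\cS$.

Let $\mathcal B_n$ be nested partitions of the covariate space into at most $n^{1/4}$ Borel sets, called bins, which together generate the Borel $\sigma$-field. Slowly refining and expanding dyadic grids are one example. The estimator has four steps.

\textbf{Step 1: screening.} Using the full sample, retain a working model if
\begin{equation}\label{eq:screen}
\sum_{B\in\mathcal B_n}\Big|\E_n\big[1\{X\in B\}\,\iota\,\{A-f(X;\wh\gamma)\}\big]\Big|\le n^{-1/4}.
\end{equation}
In the construction, read ``retained'' for ``correct'' in the definitions above, and call the resulting set $\wh\Sv$. Let $s_0$ be the latest cohort in $\wh\Sv$ that is valid for $(g,t)$. If there is none, take the latest cohort that is valid for $(g,t)$, and failing that take $s_0=\infty$. Split the sample into three fixed folds whose sizes differ by at most one.

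\textbf{Step 2: nuisance functions, on the first fold.} If a function has a retained model, refit the first such model. Estimate every other function, including $m_{g,t,(g,1)}=\ell'\mu_{g,1}$, by a universally consistent method, clipped to $[-\log n,\log n]$. Universal consistency means that the expected squared $L_2$ error tends to zero for every law with a square-integrable response. It holds for $k$-nearest neighbors with $k\to\infty$ and $k/n\to0$ \citep{Stone}.

Let $\wh p$ be half the smallest relative frequency of a cell within a bin, among bins with at least $\sqrt n$ observations. Clip each $\wh\varpi_{g,c}$ to $[\wh p,1-\wh p]$, and let $\wh r_{g,c}$ be its odds. For each component, set
\[
\wh U_{g,t,c}=I_c\,\wh r_{g,c}(X)\{Y_t-Y_{g-1}-\wh m_{g,t,c}(X)\},\qquad
\wh\Gamma_{g,t,c}=D_g\,\wh m_{g,t,c}(X)+\wh U_{g,t,c}.
\]
For the target $(g,t)$, define
\begin{align*}
\wh H&=D_g\ell'\Delta-\wh\Gamma_{g,t,(g,0)}-\wh\Gamma_{g,t,(s_0,1)}+\wh\Gamma_{g,t,(s_0,0)},\\
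\wh N&=D_g\{\ell'\Delta-\wh m_{g,t,(g,1)}(X)\}-\wh U_{g,t,(g,0)}-\wh U_{g,t,(s_0,1)}+\wh U_{g,t,(s_0,0)}.
\end{align*}
Up to normalization, $\wh H$ is the doubly robust score of OVS, and $\wh N$ is its residual part.

\textbf{Step 3: weights, on the second fold.} A \emph{contrast} is a family of functions $\beta_{s,u}(x)$, indexed by $s\in\wh\Sv$ and $u\in\cU$ with $u<s$, such that $\sum_s\beta_{s,u}=0$ for each $u$. For $c=(s,q)$, put $\beta_{c,u}=(2q-1)\beta_{s,u}$, and define
\[
\wh\Gamma(\beta)=\sum_{c,u}\beta_{c,u}(X)\,\wh\Gamma_{g_1,u,c},\qquad
\wh U(\beta)=\sum_{c,u}\beta_{c,u}(X)\,\wh U_{g_1,u,c}.
\]
The variable $\wh\Gamma(\beta)$ compares estimates of the effects on the first cohort across comparison cohorts, so it estimates zero. Let $\mathcal J$ be the set of pairs $(c,u)$ in these sums for which $\wh m_{g_1,u,c}$ is a parametric fit $f(\cdot\,;\wh\gamma)$. For such a pair, let
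\[
\wh G_{c,u}=\nabla_\gamma f(X;\wh\gamma)\,\{I_c\,\wh r_{g_1,c}(X)-D_{g_1}\}.
\]
Let $\mathbb B_n$ be the set of contrasts that are constant on bins and have entries in $[-\log n,\log n]$. With $\E_{n,2}$ the mean over the second fold, let $\wh\beta$ be a measurable minimizer over $\mathbb B_n$ of
\begin{equation}\label{eq:crit}
\wh\cL(\beta)=\E_{n,2}\big[\{\wh N-\wh U(\beta)\}^2\big]+\sum_{(c,u)\in\mathcal J}\big|\E_{n,2}[\beta_{c,u}(X)\wh G_{c,u}]\big|^2 .
\end{equation}
This is a convex quadratic program. The second term keeps large weights from magnifying the estimation error in $\wh\gamma$.

\textbf{Step 4: evaluation, on the third fold.} Compute $\wh\Psi=\wh H-\wh\Gamma(\wh\beta)$. Rotate the three folds cyclically, so that every observation receives a value of $\wh\Psi$, and set
\begin{equation}\label{eq:est}
\wh\theta=\frac{\E_n[\wh\Psi]}{\E_n[D_g]},\qquad \wh\varphi=\frac{\wh\Psi-D_g\wh\theta}{\E_n[D_g]}.
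\end{equation}
If a step is undefined, which has vanishing probability, set $\wh\theta=0$.

\subsubsection{Asymptotic theory for ATT(g,t)'s}

\begin{theorem}[Consistency, Normality and Efficiency]\label{thm:main}
Let Assumptions \ref{S}, \ref{NA}, \ref{CPT}, \ref{SO} and \ref{WM} hold.
\begin{enumerate}
\item[(a)] $\wh\theta\to ATT(g,t)$ in probability, whether or not any working model is correct.
\item[(b)] Suppose that the component $(g,t,(g,0))$ is valid and that at least one cohort $s>t$ is valid for $(g,t)$. Then $\wh\theta$ is regular, and for some mean-zero $\varphi\in L_2(P)$,
\[
\sqrt n\{\wh\theta-ATT(g,t)\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi(W_i)+o_p(1)\overset d\to N(0,\E\varphi^2),
\qquad \E_n[(\wh\varphi-\varphi)^2]=o_p(1).
\]
\item[(c)] If in addition $g$ and one such cohort $s$ belong to $\Sv$, then $\varphi=\varphi^*_{\Sv}$, and the asymptotic variance is $V(\Sv)$.
\end{enumerate}
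In particular, if every component is valid, then $\varphi=\varphi^*$ and $\wh\theta$ attains the bound $V$.
\end{theorem}

The theorem requires no smoothness in $x$, no lower bound on the conditional covariances and no knowledge of $\underline p$. Under (b), $\E_n[\wh\varphi^2]$ consistently estimates the asymptotic variance, with no correction for the estimated nuisance parameters. Because Step 1 is a pretest, we do not claim uniformity over all laws at which a working model is nearly correct.

\begin{remark}
With misspecified working models, the GMM estimator need not be regular in $\cP$, and its variance can then be below $V$. Any such advantage can be kept. Suppose that the hypotheses of Theorem \ref{thm:main} and of Theorem 4.2 of OVS hold. Let $\psi$ be the GMM influence function, estimated so that $\E_n[(\wh\psi-\psi)^2]=o_p(1)$. Choose $\wh w\in[0,1]$ to minimize $\E_n[\{(1-w)\wh\varphi+w\wh\psi\}^2]$. If $\psi\ne\varphi^*$, the limit criterion is strictly convex and $\wh w$ converges to its minimizer. If $\psi=\varphi^*$, the value of $\wh w$ is irrelevant to first order. In both cases, $(1-\wh w)\wh\theta+\wh w\,\wh\theta_{\mathrm{gmm}}$ is asymptotically normal with variance at most $\min\{V,\E\psi^2\}$.
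\end{remark}

\subsubsection{Asymptotic theory for event-study parameters}

Let $\wh{ES}(e)$ be obtained by substituting \eqref{eq:est} and the sample shares into the definition of $ES(e)$. Write $\varphi^*_{g,t}$ for \eqref{eq:eif}.

\begin{corollary}\label{cor:es}
Under the assumptions of Theorem \ref{thm:main}, suppose that every component is valid. Then the estimators of all the $ATT(g,t)$ and $ES(e)$ are jointly asymptotically normal and efficient. The influence function of $\wh{ES}(e)$ is
\[
\Pi_e^{-1}\sum_{g\le T-e}\big[\pi_g\varphi^*_{g,g+e}+D_g\{ATT(g,g+e)-ES(e)\}\big].
\]
\end{corollary}

\subsection{Cohorts without a correct working model}

In Theorem \ref{thm:main}(c), cohorts outside $\Sv$ contribute nothing. Yet they satisfy parallel trends, and by Theorem \ref{thm:bound}(c), every cohort later than $t$ strictly lowers the bound when the covariances are nonsingular. We now show that this gain is generically out of reach.

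\begin{namedassumption}{ND}[Nondegeneracy]\label{ND}
The law of $X$ has no atoms. The eigenvalues of every $\Sigma_c(X)$ are bounded away from zero, and $\E[|\varepsilon|^{2+\kappa}\mid X,C]$ is bounded for some $\kappa>0$.
\end{namedassumption}

Fix $P\in\cP$ and a set $\cS_0\subsetneq\cS$ that contains $g$ and a cohort later than $t$. Let $\cF$ be the set of laws $\tilde P\in\cP$ of the form
\[
d\tilde P=f_1(X,C)\,f_2(W)\,dP,\qquad \E[f_2\mid X,C]=1,\qquad \tfrac12\le f_1,f_2\le\tfrac32,
\]
with $f_1=f_2=1$ on $\{S\in\cS_0\}$. These laws agree with $P$ on the cohorts in $\cS_0$ and leave the functional forms for the other cohorts free. They share the same $ATT(g,t)$ and the same $V(\cS_0)$.

\begin{theorem}[Unmodeled Cohorts]\label{thm:converse}
Let Assumption \ref{S} hold, and let $P\in\cP$ satisfy Assumptions \ref{SO} and \ref{ND}. Then $\cF$ is complete under the total variation distance. For every sequence of estimators of $ATT(g,t)$, the laws in $\cF$ at which it is regular with limit variance below $V(\cS_0)$ form a meager subset of $\cF$.
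\end{theorem}

A meager set is a countable union of nowhere dense sets, so its complement is dense by Baire's theorem. The result asks for no uniformity over $\cF$, and the estimator may even use knowledge of $P$.

The lower bound is attained. Suppose that $g_1\in\cS_0$ and that all components involving only cohorts in $\cS_0$ are valid at $P$. Their target functions are the same throughout $\cF$. Supply working models only for these components, each fitted on the cells it concerns and satisfying Assumption \ref{WM} at $P$. Then $\Sv=\cS_0$, and by Theorem \ref{thm:main}(c), $\wh\theta$ is regular with variance $V(\cS_0)$ at every law in $\cF$.

\section{Concluding remarks}\label{sec:concl}

In staggered DDD designs, the either-or condition that gives doubly robust estimators their consistency is also enough for semiparametric efficiency. When that condition fails for some cohorts, valid inference remains possible, and the bound for the correctly modeled cohorts is generically the best attainable variance. We have not studied attainment of the bound without strong overlap, clustered sampling, or the finite-sample choice of the bins and the screening threshold.

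\appendix
\section{Proofs of Main Results}

We first prove four auxiliary lemmas. The first two concern the model and the last two concern the estimator.

\begin{lemma}\label{lem:obs}
Assumptions \ref{NA} and \ref{CPT} imply \eqref{eq:R}. Conversely, every $P\in\cP$ is generated by potential outcomes that satisfy both assumptions.
\end{lemma}

\begin{proof}
Fix $u\in\cU$. By Assumption \ref{CPT}, $\delta^\infty_{s,u}=\delta^\infty_{\infty,u}$ for $s\le u$, and $\delta^\infty_{s,u}=\delta^\infty_{g_1,u}=\delta^\infty_{\infty,u}$ for $s>u$. So all cohorts share one value $d_u(X)$. For $s\in\cO(X)$ with $s>u$, Assumption \ref{NA} gives $\delta_{s,u}=d_u$, which proves \eqref{eq:R}.

Conversely, let $d_u(x)$ be the common value in \eqref{eq:R} when $\cO(x)$ contains a cohort later than $u$, and any bounded function elsewhere. Let $k_{s,u}$ be any bounded function that vanishes where $s\in\cO(x)$. Put $Y_u(s)=Y_u$ for all finite $s$. For a unit in cell $(s,1)$ and $u\ge s$, put
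\begin{equation}\label{eq:constr}
Y_u(\infty)-Y_{u-1}(\infty)=\mu_{(s,0),u}(X)+d_u(X)+k_{s,u}(X).
\end{equation}
In all other cases put $Y_u(\infty)=Y_u$. These variables are integrable by Assumption \ref{M}. They generate $P$ and satisfy Assumption \ref{NA}. Also $\delta^\infty_{s,u}=d_u$ where $s\in\cO(X)$. Where $s\notin\cO(X)$, one cell of cohort $s$ has conditional probability zero, and we choose the version of its conditional mean that makes $\delta^\infty_{s,u}=d_u$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\xi$ be a random vector with $\E[|\xi|^2\mid X]<\infty$ a.s. Every $b\in L_2(P)$ with $\E[\xi b\mid X]=0$ is an $L_2$ limit of bounded functions with the same property.
\end{lemma}

\begin{proof}
Let $\xi_j=\xi1\{|\xi|\le j\}$ and $b_j=b1\{|b|\le j\}$. The matrices $M_j=\E[\xi\xi_j'\mid X]$ increase to $M=\E[\xi\xi'\mid X]$. Almost surely, they eventually have the same range as $M$, so their pseudoinverses $M_j^+$ converge to $M^+$. Hence $z_j=M_j^+\E[\xi b_j\mid X]\to0$ a.s.

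Let $A_j$ be the $X$-measurable event on which the ranges agree, $|z_j|\le1$ and $z_j'Mz_j\le1$. Then $1_{A_j}\to1$ a.s. The function $\tilde b_j=1_{A_j}(b_j-z_j'\xi_j)$ is bounded. It satisfies $\E[\xi\tilde b_j\mid X]=0$ because $\xi$ lies in the range of $M$ a.s. Finally, dominated convergence gives $1_{A_j}b_j\to b$ in $L_2$ and $\E[1_{A_j}(z_j'\xi_j)^2]\le\E[1_{A_j}z_j'Mz_j]\to0$.
\end{proof}

The next two lemmas use the assumptions of Theorem \ref{thm:main}. Expectations and norms of estimated functions are taken over a new observation, with the estimates held fixed.

\begin{lemma}\label{lem:first}
With probability tending to one, the retained models are exactly the correct ones, and all the $\wh r_{g,c}$ take values in a fixed compact subinterval of $(0,\infty)$. Every $\wh r$ and $\wh m$ has $L_2$ error $o_p(1)$. The error is $O_p(n^{-1/2})$ if the function has a correct working model.
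\end{lemma}

\begin{proof}
Replacing $\wh\gamma$ by $\gamma^*$ changes the statistic in \eqref{eq:screen} by at most $|\wh\gamma-\gamma^*|\,\E_n[F]=O_p(n^{-1/2})$. If the model is correct, each summand is then the absolute value of a mean-zero average. By the Cauchy--Schwarz inequality, the sum has expectation at most $(|\mathcal B_n|\,\E[A^2]/n)^{1/2}=O(n^{-3/8})$, so the model is retained.

If the model is incorrect, then $\E[1\{X\in B\}\iota\{A-f(X;\gamma^*)\}]\ne0$ for some bin $B$ of some fixed partition. This is because the bins generate the Borel sets and $\E[\iota\mid X]>0$. By nesting and the triangle inequality, the statistic is eventually at least the absolute value of the sample analogue of this mean, so the model is rejected.

We next show that $\underline p/4\le\wh p\le\underline p$ with probability tending to one. Within any bin, each cell has probability at least $\underline p$. Hoeffding's inequality, conditional on bin membership, and a union bound give the lower bound. For the upper bound, martingale convergence yields a cell $c$ and a fixed bin $B$ of positive probability with $P(C=c\mid X\in B)<3\underline p/2$. Bins with fewer than $\sqrt n$ observations hold at most $n^{3/4}$ observations in total. So the pooled frequency of $c$ over the remaining sub-bins of $B$ converges to $P(C=c\mid X\in B)$, and one of them has frequency below $2\underline p$.

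Since $\underline p\le\varpi_{g,c}\le1-\underline p$, clipping does not increase the error of $\wh\varpi_{g,c}$. The odds are a Lipschitz function on $[\underline p/4,1-\underline p/4]$. The rates now follow from Assumption \ref{WM} and universal consistency. Here we use that clipping at $\log n$ preserves consistency, and that by Assumption \ref{SO} the $L_2$ norms of functions of $X$ are equivalent across cells.
\end{proof}

By Lemma \ref{lem:first}, it suffices to study the version of the estimator that retains exactly the correct models, and we do so from now on. Then $\wh\Sv=\Sv$, $s_0$ and $\mathcal J$ are nonrandom, and the three folds are independent. We abbreviate $r_c=r_{g_1,c}$ and $m_{c,u}=m_{g_1,u,c}$. Symbols without hats use the true nuisance functions, so that
\begin{equation}\label{eq:true}
N=p_{g,1}\ell'(R_g-R_{s_0}),\qquad H=D_g\tau(X)+N,\qquad
U(\beta)=p_{g_1,1}\sum_{s,u}\beta_{s,u}\,\ell_{g_1,u}'R_s .
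\end{equation}
The errors $\wh r-r$ are bounded and tend to zero in $L_2$, and $\varepsilon\in L_2$. Truncating $\varepsilon$ shows that $\|(\wh r-r)\,|\varepsilon|\|=o_p(1)$. Hence $\wh N$, $\wh H$ and each $\wh U_{g_1,u,c}$ are $L_2$-consistent.

Let $\beta^\circ$ be a measurable contrast that minimizes $\E[\{N-U(\beta)\}^2\mid X]$, obtained by least squares with a pseudoinverse. Put $N^\circ=N-U(\beta^\circ)$. Then $N^\circ$ and $U(\beta^\circ)$ are in $L_2$, and
\begin{equation}\label{eq:orth}
\E[N^\circ U(\beta)\mid X]=0\quad\text{for every contrast }\beta .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\rho_c=\sum_u\wh\beta_{c,u}(m_{c,u}-\wh m_{c,u})$. Then
\[
\|\wh N-\wh U(\wh\beta)-N^\circ\|+\sum_c\|\rho_c\|+\sum_{(c,u)\in\mathcal J}\big|\E[\wh\beta_{c,u}\wh G_{c,u}]\big|=o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\cL$ be \eqref{eq:crit} with $\E$ in place of $\E_{n,2}$.

\textsc{Step 1: uniform approximation.} Let $\xi$ be a coordinate of some $\wh G_{c,u}$, or a product of two variables among $\wh N$ and the $\wh U_{g_1,u,c}$. With probability tending to one, each factor is at most a constant times $|\Delta|+F(X)+\log n$. So $\E|\xi|^{1+\kappa/2}=O((\log n)^{2+\kappa})$. Condition on the first fold and split $\xi$ at the level $n^{1/8}$. The Cauchy--Schwarz inequality for the bounded part and Markov's inequality for the rest give
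\[
\sum_{B\in\mathcal B_n}\big|(\E_{n,2}-\E)[\xi1\{X\in B\}]\big|
=O_p\Big(n^{1/8}\sqrt{|\mathcal B_n|/n}+n^{-\kappa/16}(\log n)^{2+\kappa}\Big).
\]
Contrasts in $\mathbb B_n$ are constant on bins and bounded by $\log n$, and $\E|\wh G_{c,u}|=O_p(1)$. Expanding the squares shows that $\sup_{\mathbb B_n}|\wh\cL-\cL|$ is at most of order $(\log n)^2$ times the last display. It is therefore $o_p(1)$.

\textsc{Step 2: upper bound.} By dominated convergence, $U(\beta^\circ1\{|\beta^\circ|\le j\})\to U(\beta^\circ)$ in $L_2$. The bin averages of a bounded contrast are contrasts, and they converge to it boundedly and a.s. So $U(\beta^\circ)$ is an $L_2$ limit of variables $U(\beta)$ with $\beta$ bounded and constant on the bins of a fixed partition. Each such $\beta$ belongs to $\mathbb B_n$ for large $n$. Moreover,
\begin{equation}\label{eq:G}
\E[\beta_{c,u}\wh G_{c,u}]=\E[I_c(\wh r_c-r_c)\,\beta_{c,u}\nabla_\gamma f(X;\wh\gamma)],
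\end{equation}
which is $o_p(1)$ for a fixed bounded $\beta$. Hence $\cL(\beta)\to\|N-U(\beta)\|^2$ in probability. With Step 1, this gives
\begin{equation}\label{eq:upper}
\cL(\wh\beta)\le\|N^\circ\|^2+o_p(1).
\end{equation}

\textsc{Step 3: lower bound.} Let $\lambda(X,C)=\wh r_C(X)/r_C(X)$ if $S>g_1$, and $\lambda=1$ otherwise. Let $\underline\lambda(X)=\min_c\lambda(X,c)$. With probability tending to one, both are bounded above and away from zero by constants. Both tend to one in $L_2$. All the terms of $\wh U(\wh\beta)$ that belong to one cell share the same odds, so
\[
\wh U(\wh\beta)=\lambda U(\wh\beta)+\sum_cI_c\wh r_c\rho_c .
\]
With $\Xi=U(\beta^\circ-\wh\beta)$, it follows that
\begin{equation}\label{eq:decomp}
\wh N-\wh U(\wh\beta)=\lambda(N^\circ+\Xi)-\sum_cI_c\wh r_c\rho_c+(\wh N-\lambda N).
\end{equation}
The last term does not involve $\wh\beta$ and has norm $o_p(1)$. The first two terms are orthogonal, because $\E[N^\circ+\Xi\mid X,C]=0$. By \eqref{eq:orth},
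\[
\|\lambda(N^\circ+\Xi)\|^2\ge\|\underline\lambda(N^\circ+\Xi)\|^2=\|\underline\lambda N^\circ\|^2+\|\underline\lambda\Xi\|^2
=\|N^\circ\|^2+\|\underline\lambda\Xi\|^2+o_p(1).
\]
The left side of \eqref{eq:decomp} has norm $O_p(1)$ by \eqref{eq:upper}, so dropping the last term changes its squared norm by $o_p(1)$. Therefore
\[
\cL(\wh\beta)\ge\|N^\circ\|^2+\|\underline\lambda\Xi\|^2+\sum_c\|I_c\wh r_c\rho_c\|^2+\sum_{(c,u)\in\mathcal J}\big|\E[\wh\beta_{c,u}\wh G_{c,u}]\big|^2+o_p(1).
\]
Comparing with \eqref{eq:upper}, the three nonnegative terms after $\|N^\circ\|^2$ are $o_p(1)$. Since $\underline\lambda$, $\wh r_c$ and $p_c$ are bounded below, $\|\Xi\|$ and each $\|\rho_c\|$ are $o_p(1)$. Substituting into \eqref{eq:decomp} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:id}}

\begin{proof}
Let $d=(d_u)_{u\in\cU}$ be as in the first part of the proof of Lemma \ref{lem:obs}. Under Assumptions \ref{LO} and \ref{NA}, on $\{p_{g,1}(X)>0\}$,
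\[
\E[Y_t(g)-Y_t(\infty)\mid D_g=1,X]=\ell'\mu_{g,1}-\E[Y_t(\infty)-Y_{g-1}(\infty)\mid D_g=1,X]=\ell'(\delta_g-d).
\]
Since $s(X)>t$, we have $\ell'd=\ell'\delta_{s(X)}$, which proves \eqref{eq:id}.

If Assumption \ref{LO} fails, then one of the sets
\[
A_1=\{x:p_{g,1}(x)>0=p_{g,0}(x)\},\qquad A_2=\{x:p_{g,1}(x)>0,\ \cO(x)\cap(t,\infty]=\emptyset\}
\]
has positive probability. In \eqref{eq:constr}, we may add any constant $z$ to $k_{g,t}$ on $A_1$, or to $d_t$ on $A_2$. This preserves $P$ and both assumptions. It changes $ATT(g,t)$ by $-z\,P(X\in A_j\mid D_g=1)$, so every real value occurs.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:bound}}

\begin{proof}
Let $Z$ stack the variables $1\{s,s'\in\cO(X)\}(R_{s,u}-R_{s',u})$ over $u\in\cU$ and $u<s<s'$. In this proof, $N=p_{g,1}\ell'(R_g-R_{s(X)})$. Both have mean zero given $(X,C)$ and finite second moments given $X$.

\textsc{Step 1: scores and derivative.} Along a path, $\cO(X)$ does not change. Where $p_c>0$,
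\[
\frac{\mu_c^\eta-\mu_c}{\eta}=\frac{\E[\varepsilon b_\eta\mid X,C=c]}{1+\eta\,\E[b_\eta\mid X,C=c]}\longrightarrow\E[\varepsilon b\mid X,C=c].
\]
The quotient is dominated by a constant times $(\operatorname{tr}\Sigma_c)^{1/2}$, which is integrable. So $\delta_s$ has derivative $\E[R_sb\mid X]$ for $s\in\cO(X)$, and \eqref{eq:R} forces $\E[Zb\mid X]=0$. Differentiating \eqref{eq:id} by dominated convergence gives
\begin{equation}\label{eq:deriv}
\dot\theta(b)=\pi_g^{-1}\Big(\E[D_g(\tau-\theta)b]+\E\big[\E[Nb\mid X]\big]\Big).
\end{equation}
Conversely, let $b$ be bounded with $\E b=0$ and $\E[Zb\mid X]=0$. Put $b_1=\E[b\mid X,C]$ and $b_2=b-b_1$. Under the density $(1+\eta b_1)(1+\eta b_2)$, we have $\delta_s^\eta=\delta_s+\eta\,\E[R_sb\mid X]$ exactly for $s\in\cO(X)$. This is therefore a path in $\cP$ with score $b$.

The closure of the set of scores is
\[
\mathcal T=\{b\in L_2(P):\E b=0,\ \E[Zb\mid X]=0\}.
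\]
Indeed, $\mathcal T$ is closed by the conditional Cauchy--Schwarz inequality. For $b\in\mathcal T$, approximate $b_1$ by bounded mean-zero functions of $(X,C)$, and approximate $b_2$ by Lemma \ref{lem:dense} with $\xi=((I_c)_c,Z)$.

\textsc{Step 2: projection.} Let $N^*=N-\E[NZ'\mid X]\,\E[ZZ'\mid X]^+Z$. The differences of admissible arrays are exactly the arrays with $\sum_sa_s=0$ that are supported on $\{(s,u):s\in\cO(x),\,u<s\}$. These are spanned by the arrays that define the coordinates of $Z$. Also, $R_sR_{s'}'=0$ for $s\ne s'$. So the minimization defining $a^*$ is the conditional least squares regression of $N$ on $Z$. In particular, it has a measurable solution, and $N^*=p_{g,1}\sum_sa_s^{*\prime}R_s$ for every solution. Since $\E[Zb\mid X]=0$, we may replace $N$ by $N^*$ in \eqref{eq:deriv}.

\textsc{Step 3: part (a).} We use the convolution theorem \citep[Theorem 25.20]{vdV}. It states that if $\dot\theta(b)=\E[\varphi b]$ on a linear space of scores whose closure contains $\varphi$, then the limit law of any regular estimator is $N(0,\E\varphi^2)$ convolved with a probability law. If $V<\infty$, then $\varphi^*\in\mathcal T$ and $\dot\theta(b)=\E[\varphi^*b]$, which proves the first claim.

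If $V=\infty$, then $\E[N^{*2}]=\infty$, because $\tau\in L_2$. Let $A_j=\{\E[N^{*2}\mid X]\le j\}$. Approximate $1_{A_j}N^*$ by Lemma \ref{lem:dense} as in Step 1, and multiply the approximations by $1_{A_j}$. This gives scores for which $\dot\theta(b)/\|b\|$ approaches $\|1_{A_j}N^*\|/\pi_g$, which diverges with $j$. Apply the convolution theorem to the span of each such score. The limit law of a regular estimator would have normal factors of arbitrarily large variance. It would then give zero mass to every bounded interval, which is impossible.

\textsc{Step 4: parts (b) and (c).} In (b), the eigenvalues of $K_s$ lie between constant multiples of $1/\omega_s$. Minimizing $\sum_s|a_s|^2/\omega_s$ period by period shows that $v$ lies between constant multiples of
\[
\sum_{u=g}^t\Big(\frac1{\omega_g}+\frac1{\sum_{s>u}\omega_s}\Big).
\]
The term $u=t$ is the largest, and $1/\omega_g=1/p_{g,0}+1/p_{g,1}$. This proves (b).

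In (c), $J$ is invertible because $J_\infty=K_\infty^{-1}$. The stated array is admissible, since the rows $u\ge s$ of $J_s$ vanish. For $u<s$ and any vector $y$, we have $(K_sJ_sy)_u=y_u$. Hence $(K_g\tilde\ell)_u=0$ for $u<g$, and $(K_sa_s^*)_u=-(J^{-1}\tilde\ell)_u$ for every $s>u$. This value does not depend on $s$, which is the first-order condition. The formula for $v$ follows from $J_sK_sJ_s=J_s$ and $J_gK_g\tilde\ell=0$. Finally, $\tilde\ell$ is nonzero and supported on $u\le t$. Since $\tilde\ell'J^{-1}\tilde\ell>0$, some coordinate $u\le t$ of $J^{-1}\tilde\ell$ is nonzero. So $J_sJ^{-1}\tilde\ell\ne0$ for $s>t$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\Psi=D_g\tau(X)+N^\circ$, so that $\E\Psi=\pi_g\theta$. We consider one of the three rotations.

\textsc{Step 1: convergence of the score.} By \eqref{eq:R}, every contrast satisfies
\begin{equation}\label{eq:zero}
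\sum_c\beta_{c,u}m_{c,u}=\sum_s\beta_{s,u}\,\ell_{g_1,u}'\delta_s=0 .
\end{equation}
Hence $\wh\Gamma(\wh\beta)=\wh U(\wh\beta)-D_{g_1}\sum_c\rho_c$, and
\[
\wh\Psi=(\wh H-\wh N)+\{\wh N-\wh U(\wh\beta)\}+D_{g_1}\sum_c\rho_c .
\]
By \eqref{eq:true} and Lemma \ref{lem:key}, $\|\wh\Psi-\Psi\|=o_p(1)$.

\textsc{Step 2: bias.} For every component, direct calculation gives
\begin{equation}\label{eq:dr}
\E[\wh\Gamma_{g,t,c}\mid X]-p_{g,1}m_{g,t,c}=p_c\,(\wh r_{g,c}-r_{g,c})(m_{g,t,c}-\wh m_{g,t,c}).
\end{equation}
Under the hypothesis of (b), the three components in $\wh H$ are valid. For each of them, Lemma \ref{lem:first} shows that one error in \eqref{eq:dr} has norm $O_p(n^{-1/2})$ and the other has norm $o_p(1)$. Thus $\E\wh H=\pi_g\theta+o_p(n^{-1/2})$.

By \eqref{eq:zero} and \eqref{eq:dr},
\[
\E[\wh\Gamma(\wh\beta)]=\sum_c\E[I_c(\wh r_c-r_c)\rho_c].
\]
Fix a cell $c=(s,q)$ in this sum. If $\varpi_{g_1,c}$ has a correct model, its term is at most $\|\wh r_c-r_c\|\,\|\rho_c\|=o_p(n^{-1/2})$ in absolute value, by Lemmas \ref{lem:first} and \ref{lem:key}. Otherwise, because $s\in\Sv$, every $m_{c,u}$ with $u<s$ has a correct model. A Taylor expansion of each model at its estimate $\wh\gamma_{c,u}$, together with \eqref{eq:G}, gives
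\[
\E[I_c(\wh r_c-r_c)\rho_c]=\sum_u\E[\wh\beta_{c,u}\wh G_{c,u}]'(\gamma^*_{c,u}-\wh\gamma_{c,u})+O_p(n^{-1}\log n).
\]
This is $o_p(n^{-1/2})$ by Lemma \ref{lem:key}. So under (b), $\E[\wh\Psi-\Psi]=o_p(n^{-1/2})$.

\textsc{Step 3: conclusion.} Condition on the first two folds. By Step 1 and the inequalities of Markov and Chebyshev, the third-fold mean of $(\wh\Psi-\Psi)^2$ is $o_p(1)$, and the third-fold mean of $\wh\Psi-\Psi$ is $\E[\wh\Psi-\Psi]+o_p(n^{-1/2})$. Summing over the rotations, $\E_n[(\wh\Psi-\Psi)^2]=o_p(1)$ in all cases. This proves (a).

Under (b), Step 2 gives $\E_n[\wh\Psi-\Psi]=o_p(n^{-1/2})$. The expansion and the convergence of $\wh\varphi$ follow, with
\[
\varphi=\pi_g^{-1}\{D_g(\tau-\theta)+N^\circ\}.
\]
The variable $N-N^\circ$ is a combination of the coordinates of $Z$ with coefficients that depend on $X$. So \eqref{eq:deriv} gives $\dot\theta(b)=\E[\varphi b]$ for every score. By Le Cam's third lemma, $\sqrt n(\wh\theta-\theta)$ converges to $N(h\dot\theta(b),\E\varphi^2)$ under $P_{h/\sqrt n}$, which proves regularity.

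Under (c), both $g$ and $s_0$ lie in $\Sv$. As $\beta$ ranges over contrasts, $a_s=\sum_u\beta_{s,u}\ell_{g_1,u}$ ranges over all differences of admissible arrays supported on $\Sv$. The inverse map is $\beta_{s,u}=a_{s,u}-a_{s,u+1}$, with $a_{s,T+1}=0$. Since $p_{g_1,1}/p_{g,1}$ is positive, \eqref{eq:true} shows that $N-U(\beta)$ ranges over all variables $p_{g,1}\sum_sa_s'R_s$ with $a$ admissible and supported on $\Sv$. Hence $\varphi=\varphi^*_{\Sv}$.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:es}}

\begin{proof}
Stack the finitely many expansions from Theorem \ref{thm:main} with those of the shares $\E_n[D_g]$, and apply the delta method. Each $\varphi^*_{g,t}$ and each $D_g-\pi_g$ represents the derivative of its parameter and lies in $\mathcal T$. The same then holds for the stated linear combination, so it is the efficient influence function.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:converse}}

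\begin{proof}
Expectations without a subscript, as well as $\varepsilon$ and $R_s$, refer to $P$. Convergence in total variation in $\cF$ is equivalent to $L_1(P)$ convergence of $(f_1,f_2)$. Under $\tilde P$, the function $\delta_s$ becomes $\delta_s+\E[R_sf_2\mid X]$. So the constraints that define $\cF$ are closed and convex in $(f_1,f_2)$, and $\cF$ is complete. Shrinking $(f_1,f_2)$ toward $(1,1)$ shows that laws whose two factors stay away from $1/2$ and $3/2$ are dense.

\textsc{Step 1: paths.} By Assumption \ref{ND}, there is a truncation $\varepsilon_0=\varepsilon1\{|\varepsilon|\le L_0\}$ such that $M=\E[\varepsilon\varepsilon_0'\mid X,C]$ has eigenvalues bounded away from zero. The vector $\chi=M^{-1}(\varepsilon_0-\E[\varepsilon_0\mid X,C])$ is bounded and has conditional mean zero, and $\E[\varepsilon\chi'\mid X,C]$ is the identity matrix. Thus adding $y(X,C)'\chi$ to $f_2$ shifts the conditional mean of $\Delta$ by $y(X,C)$.

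Let $Z_0$ collect the coordinates of $Z$ that involve only cohorts in $\cS_0$. There are bounded functions $b^{(j)}=b_1^{(j)}+b_2^{(j)}$ that converge to $\varphi^*_{\cS_0}$ in $L_2$ and have the following form. Both parts vanish when $S\notin\cS_0$. The first part is a mean-zero function of $(X,C)$, obtained by truncating and recentering $\tau$ within cell $(g,1)$. The second part satisfies $\E[b_2^{(j)}\mid X,C]=0$ and $\E[Z_0b_2^{(j)}\mid X]=0$. It is obtained from Lemma \ref{lem:dense}, after multiplying by $1\{S\in\cS_0\}$.

Fix $b=b^{(j)}$. Let $\bar s=\max\cS_0$ and $y(X)=\E[R_{\bar s}b_2\mid X]$, which is bounded. For $\tilde P\in\cF$, let $\tilde P_\eta$ have the following density with respect to $P$:
\begin{equation}\label{eq:path}
(1+\eta b_1)(1+\eta b_2)\ \text{ on }\{S\in\cS_0\},\qquad f_1\{f_2+\eta\,Q\,y(X)'\chi\}\ \text{ on }\{S\notin\cS_0\}.
\end{equation}
For every $s>u$, this shifts $\delta_{s,u}$ by $\eta y_u$. So it is a path in $\cP$ at $\tilde P$, for $\eta$ in a neighborhood of zero that does not depend on $\tilde P$. Along it, the ATT can be computed from cohorts $g$ and $\bar s$ alone. The calculation behind \eqref{eq:deriv} gives its derivative as $\dot\theta_j=\E[\varphi^*_{\cS_0}b^{(j)}]$ for every $\tilde P$. Hence $\dot\theta_j>0$ for large $j$, and $\dot\theta_j^2/\|b^{(j)}\|^2\to V(\cS_0)$.

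\textsc{Step 2: a countable cover.} Let $\check\theta$ be any sequence of estimators, and let $\Theta_{n,L}$ be $\sqrt n(\check\theta-\theta)$ clipped to $[-L,L]$. Take positive integers $j,L,n_0$ and rationals $h>0$, $z_0<z_1$ and $z_2>0$ such that
\begin{equation}\label{eq:gap}
(z_1-z_0)^2>z_2\big(\exp\{h^2\|b^{(j)}\|^2\}-1\big).
\end{equation}
We take $n_0$ large enough that the paths below are defined. Let $\mathcal E$ be the set of $\tilde P\in\cF$ such that, for all $n\ge n_0$,
\[
\E_{\tilde P}[\Theta_{n,L}]\le z_0,\qquad \E_{\tilde P_{h/\sqrt n}}[\Theta_{n,L}]\ge z_1,\qquad \Var_{\tilde P}(\Theta_{n,L})\le z_2 .
\]
For each $n$, these three quantities are continuous in $\tilde P$. So $\mathcal E$ is closed, and there are countably many such sets.

Suppose that $\check\theta$ is regular at $\tilde P$, with a limit $\Theta$ of variance below $V(\cS_0)$. Under $\tilde P_{h/\sqrt n}$, the variable $\sqrt n(\check\theta-\theta)$ converges in law to $\Theta+h\dot\theta_j$. For large $j$ and then small $h$,
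\[
(h\dot\theta_j)^2>\Var(\Theta)\big(\exp\{h^2\|b^{(j)}\|^2\}-1\big).
\]
This strict inequality between the shift in mean and the variance survives clipping at a large $L$. The moments of the clipped variables converge as $n\to\infty$. Hence $\tilde P$ lies in one of the sets $\mathcal E$. It remains to show that each $\mathcal E$ has empty interior.

\textsc{Step 3: hiding the shift.} Suppose that $\mathcal E$ has an interior point $\tilde P$. We may take its two factors to stay away from $1/2$ and $3/2$. Put $\bar q=\tilde P(Q=1\mid X,S)$ and $\eta=h/\sqrt n$. For $\alpha>0$ and a measurable sign function $\zeta(X)\in\{-1,1\}$, define $P^\zeta$ by replacing the factors on $\{S\notin\cS_0\}$ with
\[
f_1^\zeta=f_1\{1+\alpha\zeta(Q-\bar q)\},\qquad f_2^\zeta=f_2-\eta(\bar q+\zeta/\alpha)\,y'\chi .
\]
The first change preserves the law of $(X,S)$. The second shifts the means of the two cells of a cohort equally, so it preserves every $\delta_s$. Fix $\alpha$ small. Then, for all large $n$ and every $\zeta$, the law $P^\zeta$ lies in $\cF$ and is close enough to $\tilde P$ to lie in $\mathcal E$. In particular,
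\begin{equation}\label{eq:allzeta}
\E_{P^\zeta_\eta}[\Theta_{n,L}]\ge z_1\quad\text{for every }\zeta .
\end{equation}
By \eqref{eq:path}, the density of $P^\zeta_\eta$ on $\{S\notin\cS_0\}$ is
\[
f_1\{1+\alpha\zeta(Q-\bar q)\}\,\{f_2+\eta(Q-\bar q-\zeta/\alpha)\,y'\chi\}.
\]
Its average over $\zeta=\pm1$ is exactly $f_1f_2$. So the averaged law is
\[
d\bar P_\eta=(1+\eta b_1)(1+\eta b_2)\,d\tilde P,
\]
in which the cohorts outside $\cS_0$ do not move at all.

Since $X$ is atomless, we can partition its space into $k$ sets of equal $P$-probability. Give $\zeta$ independent fair signs on these sets. The mixture of the $n$-fold products of $P^\zeta_\eta$ has the same density as $\bar P_\eta^{\,n}$ whenever $X_1,\dots,X_n$ fall in distinct sets. The complementary event has probability $O(n^2/k)$ under $\bar P_\eta^{\,n}$, and this bounds the total variation distance between the two laws. Letting $k\to\infty$ with $n$ fixed, \eqref{eq:allzeta} gives $\E_{\bar P_\eta}[\Theta_{n,L}]\ge z_1$.

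Since $\tilde P\in\mathcal E$, the Cauchy--Schwarz inequality now gives
\[
(z_1-z_0)^2\le z_2\,\Var_{\tilde P}\Big(\frac{d\bar P_\eta^{\,n}}{d\tilde P^{\,n}}\Big)
=z_2\Big[\big\{1+\eta^2\|b^{(j)}\|^2+O(\eta^3)\big\}^n-1\Big].
\]
As $n\to\infty$, this contradicts \eqref{eq:gap}. So each $\mathcal E$ is nowhere dense, which completes the proof.
\end{proof}

\end{document}
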